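# A sharp flux threshold for stationary points in periodic semi-blind deblurring at small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-blind functional of Buccini, Donatelli and Ramlau is a regularization method through its global minimizers, but their algorithm is only guaranteed to find stationary points. We ask when the two coincide as the noise vanishes. We consider periodic deblurring with nonnegativity and flux constraints, a fixed weight $\gamma$ on the kernel misfit, and their parameter choice rule. Let $\gamma^\dagger$ be the flux of the minimum norm solution times the largest modulus of its Fourier coefficients at nonzero frequencies.

If $\gamma>\gamma^\dagger$, then for every kernel and all small noise levels there is exactly one stationary point. Alternating minimization converges to it from every feasible start, at a linear rate independent of the noise level and of the vanishing regularization parameters. No source condition is needed. The threshold is sharp for every image: below it, spurious stationary points persist for an open set of kernels. Without nonnegativity they persist for every $\gamma$, unless the blurred image is constant. The case $\gamma=\gamma^\dagger$ is left open.

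## 1. Introduction

### 1.1 The problem at hand

Consider the deblurring problem

$$B(k,f)=k*f=g$$

with periodic boundary conditions. Here $f$ is the image, $k$ is the point spread function (PSF), and $g$ is the blurred image. Only approximations $g_\delta$ and $k_\epsilon$ of the last two are available. Buccini, Donatelli and Ramlau [6] recover $k$ and $f$ together by minimizing

$$J(k,f)=\|k*f-g_\delta\|^2+\gamma\|k-k_\epsilon\|^2+\alpha^{\rm E}\|f\|^2+\alpha^{\rm TV}\|f\|_{TV}+\beta\|k\|_{TV}.$$

Their regularization theorem concerns global minimizers and holds for any fixed $\gamma$. Their convergence theorem for ADMM yields a stationary point. In their computations they also require $k$ and $f$ to be nonnegative and to have the correct flux. This suggests a question:

*For which $\gamma$ is it enough to compute an arbitrary stationary point?*

The answer depends on the constraints. Let $f^\dagger$ be the minimum norm solution, let $F$ be its flux, and put

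$$\gamma^\dagger=F\,\max_{\xi\ne0}|\widehat{f^\dagger}(\xi)|.$$

We prove the following under the parameter choice rule of [6].

- If $\gamma>\gamma^\dagger$ and the noise is small, the constrained functional has exactly one stationary point. Moreover, $O(\log(1/\alpha^{\rm E}))$ exact alternating minimization steps from any feasible start give a regularization method (Theorem 6).
- For every image and every $\gamma$ below its threshold, there is an open set of PSFs for which some stationary points stay away from the solution (Theorem 7(a)).
- Without nonnegativity, this failure occurs for every $\gamma$ and every nonconstant blurred image (Theorem 7(b)).

Consequently $\gamma\ge F^2$ is necessary and sufficient for a guarantee covering all PSFs and all images of flux $F$. The number $F$ can be read from the data up to an error $\delta$. The bound $F^2$ cannot be lowered by fixing any one even nonconstant PSF in $H^1$ (Theorem 9). Nor can it be lowered by considering only local minimizers (Theorem 10).

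### 1.2 Inspiring work

The functional $J$ extends that of Bleyer and Ramlau [4], whose alternating algorithm converges along a subsequence to a stationary point [5]. Beck, Sabach and Teboulle [3] prove convergence to critical points for related nonsmooth models. Local convergence for parametrized PSFs is studied in [7]. Beck, Ben-Tal and Kanzow [2] compute global minimizers when the penalty is quadratic and the problem separates by frequency. We use their elimination of a single kernel coefficient, although total variation and nonnegativity prevent our problem from separating.

For general nonlinear problems, convexity properties of Tikhonov functionals are known in certain regions under source conditions [9, 14]. Under conditional stability, Kokurin [10] shows that stationary points not too far from the solution are close to it. Obmann and Haltmeier [11] study regularization by critical points when the penalty is nonconvex.

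The closest landscape result known to us is by Pinilla and Egiazarian [12]. They exclude spurious stationary points in finite-dimensional blind deconvolution under a near-isometry assumption, on a set around a spectral estimate. Their radius condition has a product form similar to $\gamma>\gamma^\dagger$. Theorem 6 covers the whole feasible set of an ill-posed problem and needs no source, stability or isometry assumption.

**Outline.** Section 2 describes the model and its stationary points. Section 3 analyzes alternating minimization and derives both sides of the threshold from it. Section 4 gives two examples, and Section 5 concludes.

## 2. The continuous model

### 2.1 Formulation

Images and kernels are real functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The norms of $L^2$ and $L^1$ are $\|\cdot\|$ and $\|\cdot\|_1$. We work in $X=L^2\cap BV$, where $J$ is coercive. All parameters are positive, and we abbreviate $\alpha=\alpha^{\rm E}$. For $\xi\in\mathbb Z^d$ let $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $\hat f(\xi)=\int f\,\overline{e_\xi}$. Set

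$$\operatorname{flux}(f)=\int f,\qquad m(f)=\max_{\xi\neq0}|\hat f(\xi)|,\qquad \Omega^c=\{f\in X: f\ge0,\ \operatorname{flux}(f)=c\}.$$

If $f\in\Omega^c$ with $c>0$, then $m(f)<c$. Indeed, the maximum is attained, and for $\xi\ne0$ the function $e_\xi$ is not constant on any set of positive measure. The inequalities of Young and Parseval give

$$\|u*v\|\le\|u\|\|v\|_1\le\|u\|\|v\|,\qquad \|u*f\|\le m(f)\|u\|\quad\text{if }\operatorname{flux}(u)=0. \tag{1}$$

The exact PSF is $k_0\in\Omega^1$, the exact image is $f_0\in\Omega^F$ with $F>0$, and $g_0=k_0*f_0$. The data $g_\delta,k_\epsilon$ lie in $L^2$, and we assume $F_\delta=\operatorname{flux}(g_\delta)>0$. As in [6], the feasible set is

$$\Omega_k\times\Omega_f=\Omega^1\times\Omega^{F_\delta}.$$

A *relaxed model* drops the nonnegativity of $k$ and $f$, and either keeps or drops the flux constraints. Statements refer to the constrained model unless we say otherwise.

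A bounded sequence in $X$ has a subsequence that converges in $L^1$ and weakly in $L^2$. By (1), $J$ is lower semicontinuous along such sequences, so global minimizers exist.

**Definition (Minimum norm solution).** Let $\mathcal R(f)=\|f\|^2+\|f\|_{TV}$. We denote by $f^\dagger$ the unique minimizer of $\mathcal R$ over $\{f\in\Omega^F:k_0*f=g_0\}$.

If no Fourier coefficient of $k_0$ vanishes, then $f^\dagger=f_0$.

**Definition (Admissible sequence).** A sequence of functionals $J_j$ with fixed $\gamma$ is *admissible* if $\|g_{\delta_j}-g_0\|\le\delta_j$, $\|k_{\epsilon_j}-k_0\|\le\epsilon_j$, and the parameters obey the rule of [6]:

$$\alpha_j\to0,\qquad\frac{\delta_j^2+\gamma\epsilon_j^2}{\alpha_j}\to0,\qquad\frac{\alpha_j^{\rm TV}}{\alpha_j}\to1,\qquad\frac{\beta_j}{\alpha_j}\to\eta\in(0,\infty).$$

We write $s_j=F_{\delta_j}/F=1+O(\delta_j)$. Thus $s_jf$ is feasible for $J_j$ whenever $f\in\Omega^F$.

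For a feasible pair $p=(k,f)$ with residual $r=k*f-g_\delta$, define

$$\begin{aligned}
P_p(k')&=2\langle r,(k'-k)*f\rangle+2\gamma\langle k-k_\epsilon,k'-k\rangle+\beta(\|k'\|_{TV}-\|k\|_{TV}),\\
Q_p(f')&=2\langle r,k*(f'-f)\rangle+2\alpha\langle f,f'-f\rangle+\alpha^{\rm TV}(\|f'\|_{TV}-\|f\|_{TV}).
\end{aligned}$$

**Definition (Stationary points).** The pair $p$ is *stationary* if $P_p\ge0$ on $\Omega_k$ and $Q_p\ge0$ on $\Omega_f$. Stationary points $p_j$ of $J_j$, given for all large $j$, are *spurious* if $\liminf_jJ_j(p_j)>0$.

By convexity in each variable, $P_p\ge0$ holds exactly when $k$ minimizes $J(\cdot,f)$. Likewise $Q_p\ge0$ holds exactly when $f$ minimizes $J(k,\cdot)$.

### 2.2 Theoretical analysis

**Lemma 1.** *Let $p=(k,f)$ and $p'=(k',f')$ be feasible, in the constrained or a relaxed model. Let $r$ be the residual of $p$, and put*

$$u=k'-k,\qquad v=f'-f,\qquad\Delta=k'*f'-k*f,\qquad c=\langle r,u*v\rangle.$$

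*Then*

$$J(p')-J(p)=P_p(k')+Q_p(f')+\|\Delta\|^2+\gamma\|u\|^2+\alpha\|v\|^2+2c, \tag{2}$$

$$P_p(k')+P_{p'}(k)=-2\big(\langle\Delta,u*f'\rangle+c+\gamma\|u\|^2\big), \tag{3}$$

$$Q_p(f')+Q_{p'}(f)=-2\big(\langle\Delta,k'*v\rangle+c+\alpha\|v\|^2\big). \tag{4}$$

*Proof.* The residual of $p'$ is $r+\Delta$, and $\Delta=u*f+k*v+u*v$. Expanding the squares gives (2). Adding the definitions gives (3) and (4), since the total variation terms cancel. ∎

Put $\tau(p)=\|r\|/\sqrt{\alpha\gamma}$. By (1), $|c|\le\tau(p)\sqrt{\alpha\gamma}\,\|u\|\|v\|$. If $p$ is stationary, (2) therefore gives

$$J(p')-J(p)\ge(1-\tau(p))\big(\gamma\|u\|^2+\alpha\|v\|^2\big). \tag{5}$$

So a stationary point with $\tau(p)<1$ is the unique global minimizer. Certificates of this kind are familiar from matrix factorization [1]. They do not exclude other stationary points.

**Proposition 2 (Regularization property).** *Let $\gamma>0$, let $(J_j)$ be admissible, and let $p_j=(k_j,f_j)$ be stationary for $J_j$. The following are equivalent, and they imply $\tau(p_j)\to0$:*

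*(a) $p_j\to(k_0,f^\dagger)$ in $L^2\times L^2$;*

*(b) $p_j$ is a global minimizer of $J_j$ for all large $j$;*

*(c) $J_j(p_j)=O(\alpha_j)$.*

*Proof.* If $\bar f\in\Omega^F$ solves $k_0*\bar f=g_0$, admissibility gives

$$J_j(k_0,s_j\bar f)/\alpha_j\to\mathcal R(\bar f)+\eta\|k_0\|_{TV}. \tag{6}$$

Suppose that $f_j$ converges in $L^1$ to such an $\bar f$ along a subsequence. We claim that $\bar f=f^\dagger$, and that (a), (b) and $\tau(p_j)\to0$ hold along this subsequence.

Apply (2) with $p=p_j$ and $p'=(k_0,s_j\bar f)$, and use $2|c|\le\gamma\|u\|^2+\|r\|^2\|v\|_1^2/\gamma$. Since $v_j=s_j\bar f-f_j\to0$ in $L^1$, we obtain

$$\begin{aligned}
&\frac{(1-o(1))\|r_j\|^2+\gamma\|k_j-k_{\epsilon_j}\|^2}{\alpha_j}+\|v_j\|^2+\Big[\|f_j\|^2+\frac{\alpha_j^{\rm TV}}{\alpha_j}\|f_j\|_{TV}+\frac{\beta_j}{\alpha_j}\|k_j\|_{TV}\Big]\\
&\qquad\le\mathcal R(\bar f)+\eta\|k_0\|_{TV}+o(1).
\end{aligned}$$

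It follows first that $k_j\to k_0$. By lower semicontinuity, the lower limit of the bracket is then at least $\mathcal R(\bar f)+\eta\|k_0\|_{TV}$. Hence $\tau(p_j)\to0$, $\|v_j\|\to0$, and $J_j(p_j)/\alpha_j$ has the limit in (6). By (5), $p_j$ is eventually the global minimizer. Comparison with (6) for $f^\dagger$ gives $\mathcal R(\bar f)\le\mathcal R(f^\dagger)$, so $\bar f=f^\dagger$. This proves the claim.

The claim shows that (a) implies (b) and $\tau(p_j)\to0$. By (6), (b) implies (c). If (c) holds, then $k_j\to k_0$, $r_j\to0$, and $(f_j)$ is bounded in $X$. Every subsequence thus has a further subsequence to which the claim applies, and (a) follows. ∎

Stationary points therefore regularize only when they are global minimizers. Spurious ones fail even after the image is blurred again.

**Lemma 3.** *In the constrained or a relaxed model, spurious stationary points $(k_j,f_j)$ of an admissible sequence satisfy $\liminf_j\|k_0*f_j-g_0\|>0$.*

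*Proof.* Suppose that $k_0*f_j\to g_0$ along a subsequence. In the inequality $J_j(k_j,f_j)\le J_j(k_0,f_j)$ the penalties on $f_j$ cancel, and we get $\gamma\|k_j-k_{\epsilon_j}\|^2+\beta_j\|k_j\|_{TV}\to0$. Then $J_j(k_j,f_j)\le J_j(k_j,s_jf_0)\to0$, a contradiction. ∎

## 3. Minimization algorithm

### 3.1 Formulation

Strong convexity in each variable allows us to define

$$Kf=\arg\min_{k\in\Omega_k}J(k,f),\qquad Uk=\arg\min_{f\in\Omega_f}J(k,f),\qquad T=U\circ K.$$

We use the alternating scheme of [5], with both subproblems solved exactly.

**Algorithm.** Choose $f^{(0)}\in\Omega_f$. For $n=1,2,\dots$ compute

$$k^{(n)}=Kf^{(n-1)},\qquad f^{(n)}=Uk^{(n)},\qquad p^{(n)}=(k^{(n)},f^{(n)}).$$

The stationary points of $J$ are exactly the pairs $(Kf,f)$ with $Tf=f$.

### 3.2 Theoretical analysis

Two lemmas prepare the main results. The first compares an iterate with a mixed pair, in the spirit of the five-point property of Csiszár and Tusnády [8].

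**Lemma 4 (Contraction).** *Let $p_*=(k_*,f_*)$ be stationary. Put $\tau=\tau(p_*)$ and $\Lambda=1+\gamma/F_\delta^2$, and assume $\Lambda\tau^2<1$. Then for every $f\in\Omega_f$,*

$$0\le J(Kf,Tf)-J(p_*)\le\frac{1+m(f_*)^2/\gamma}{\Lambda(1-\Lambda\tau^2)}\,\big(J(Kf,f)-J(p_*)\big).$$

*Proof.* Since $\tau<1$, the first inequality follows from (5). Let $k=Kf$ and apply Lemma 1 with $p=p_*$ and $p'=(k,f)$. Put

$$S=P_{p_*}(k)+\gamma\|u\|^2\ge\gamma\|u\|^2.$$

We have $P_{p'}(k_*)\ge0$ because $k=Kf$. The constraints give $\|f\|_1=F_\delta$. Hence (3) and (1) yield

$$S+\gamma\|u\|^2+2c\le2F_\delta\|\Delta\|\|u\|\le\gamma\|u\|^2+\frac{F_\delta^2}{\gamma}\|\Delta\|^2,$$

that is, $\|\Delta\|^2\ge(\Lambda-1)(S+2c)$. We also have

$$2\Lambda|c|\le\alpha\|v\|^2+\Lambda^2\tau^2\gamma\|u\|^2\le\alpha\|v\|^2+\Lambda^2\tau^2S.$$

Inserting both bounds and $Q_{p_*}(f)\ge0$ in (2), we find

$$J(k,f)-J(p_*)\ge\Lambda(S+2c)+\alpha\|v\|^2\ge\Lambda(1-\Lambda\tau^2)S.$$

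Now apply (2) with $p'=(k,f_*)$. Since $\operatorname{flux}(u)=0$, (1) gives

$$J(k,Tf)-J(p_*)\le J(k,f_*)-J(p_*)=S+\|u*f_*\|^2\le\Big(1+\frac{m(f_*)^2}{\gamma}\Big)S.$$

The last two displays prove the lemma. ∎

**Lemma 5.** *Fix the data and the parameters, in the constrained or a relaxed model. Give $\Omega_f$ the $L^1$ topology and put $V(f)=J(Kf,Tf)$. Then $T$ is continuous and $V$ is upper semicontinuous. For every $f\in\Omega_f$ there is a stationary point $p$ with $J(p)\ge\inf_nV(T^nf)$.*

*Proof.* Take $k=Kf$ and $k'=Kf'$ in (3). The left side is nonnegative and $\Delta=u*f'+k*v$, so (1) gives

$$\gamma\|Kf'-Kf\|\le\big(\|k\|\|f'\|_1+\|r\|\big)\|f'-f\|_1.$$

Thus $K$ is continuous from $L^1$ to $L^2$. The same argument with (4) applies to $U$, so $T$ is continuous.

Let $f_l\to f$ in $\Omega_f$. In the inequality $J(Kf_l,f_l)\le J(Kf,f_l)$, the penalties on $f_l$ cancel and the misfit terms on the two sides have the same limit. Hence $\limsup\|Kf_l\|_{TV}\le\|Kf\|_{TV}$, and

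$$\limsup V(f_l)\le\limsup J(Kf_l,Tf)\le V(f).$$

Finally, run the algorithm from $f$. The iterates are bounded in $X$, and strong convexity gives

$$\alpha\|f^{(n+1)}-f^{(n)}\|^2\le J(p^{(n)})-J(p^{(n+1)})\to0.$$

An $L^1$ cluster point $\bar f\in\Omega_f$ therefore satisfies $T\bar f=\bar f$. By upper semicontinuity, $J(K\bar f,\bar f)=V(\bar f)\ge\inf_nV(T^nf)$. ∎

We can now prove the first main result.

**Theorem 6 (Above the threshold).** *Assume $\gamma>F\,m(f^\dagger)$, or equivalently*

$$\kappa_0:=\frac{1+m(f^\dagger)^2/\gamma}{1+\gamma/F^2}<1.$$

*Let $\kappa\in(\kappa_0,1)$ and let $(J_j)$ be admissible. There are $j_0$ and $C$ with the following properties.*

*(a) For $j\ge j_0$, $J_j$ has exactly one stationary point $p_j=(k_j,f_j)$. Moreover $p_j\to(k_0,f^\dagger)$ in $L^2\times L^2$.*

*(b) For $j\ge j_0$, every feasible start $f^{(0)}$ and every $n\ge1$, the algorithm applied to $J_j$ satisfies*

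$$\gamma\|k^{(n)}-k_j\|^2+\alpha_j\|f^{(n)}-f_j\|^2\le C\kappa^n.$$

*In particular, the iterates after $\lceil2\log\alpha_j/\log\kappa\rceil$ steps converge to $(k_0,f^\dagger)$ as $j\to\infty$, uniformly in the start.*

*Proof.* Let $p_j$ be a global minimizer of $J_j$. By Proposition 2, $p_j\to(k_0,f^\dagger)$ and $\tau(p_j)\to0$. In particular $m(f_j)\to m(f^\dagger)$, so the factor in Lemma 4 with $p_*=p_j$ tends to $\kappa_0$. Choose $j_0$ so that, for $j\ge j_0$, the lemma applies with a factor at most $\kappa$ and $\tau(p_j)\le1/2$.

For any stationary point $p$, Lemma 4 reads

$$0\le J_j(p)-J_j(p_j)\le\kappa\big(J_j(p)-J_j(p_j)\big).$$

Hence $J_j(p)=J_j(p_j)$, and (5) gives $p=p_j$. This proves (a).

For (b), note that $J_j(k^{(n+1)},f^{(n)})\le J_j(p^{(n)})$. Lemma 4 then gives

$$J_j(p^{(n)})-J_j(p_j)\le\kappa^{n-1}J_j(p^{(1)}).$$

It remains to bound $J_j(p^{(1)})$. Comparing $k^{(1)}$ with $k_0$ and using $\|f^{(0)}\|_1=F_{\delta_j}$, we get

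$$\gamma\|k^{(1)}-k_{\epsilon_j}\|^2+\beta_j\|k^{(1)}\|_{TV}\le\big(F_{\delta_j}\|k_0\|+\|g_{\delta_j}\|\big)^2+\gamma\epsilon_j^2+\beta_j\|k_0\|_{TV}.$$

So $J_j(p^{(1)})\le J_j(k^{(1)},s_jf_0)$ is bounded independently of $j$ and $f^{(0)}$. Now (b) follows from (5). ∎

Since $m(f^\dagger)<F$, we always have $\kappa_0<F^2/\gamma$. For example, $\gamma=2F^2$ at least halves the optimality gap at every step once the noise is small.

**Remark (Discrete model).** Consider the periodic problem with $N$ pixels, Euclidean norms and the unnormalized discrete Fourier transform. Here $\|v\|_1\le\sqrt N\|v\|$, so the proof of Theorem 6 applies with $\tau$ replaced by $\sqrt N\tau$. The formula for $\kappa_0$ is unchanged, while $j_0$ and $C$ may depend on $N$. The number $F\,m(f^\dagger)$ is then the product of the two largest singular values of $B(\cdot,f^\dagger)$. We claim sharpness only for the continuous model.

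The converse needs two elementary tools. The first is the elimination of one kernel coefficient, as in [2]. For $a,w,z\in\mathbb C$,

$$\min_{y\in\mathbb C}\big(|yz-aw|^2+\gamma|y-a|^2\big)=|a|^2\phi_w(z),\qquad\text{attained at }y=a\,\frac{\gamma+\bar zw}{\gamma+|z|^2}, \tag{7}$$

where

$$\phi_w(z)=\frac{\gamma|z-w|^2}{\gamma+|z|^2}=\gamma+|w|^2-\frac{|\gamma+\bar zw|^2}{\gamma+|z|^2}.$$

For $w\ne0$ these formulas give three facts:

- $\phi_w$ attains its maximum $\gamma+|w|^2$ only at $z=-\gamma/\bar w$.
- $\phi_w(z)\ge\gamma$ whenever $\operatorname{Re}(\bar zw)\le-\gamma$.
- The minimizer in (7) satisfies $|y|\le|a|\sqrt{1+|w|^2/\gamma}$.

The second tool is a perturbation estimate. Given reference data $(\bar g,\bar k)$ with $\operatorname{flux}(\bar g)=F$, let

$$\Phi(k,f)=\|k*f-\bar g\|^2+\gamma\|k-\bar k\|^2.$$

We call $J$ *$\nu$-close* to $\Phi$ if $\|g_\delta-\bar g\|^2+\gamma\|k_\epsilon-\bar k\|^2\le\nu^2$ and $\alpha,\alpha^{\rm TV},\beta\le\nu$. In that case

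$$\sqrt{J(k,f)}\ge\sqrt{\Phi(k,f)}-\nu,\qquad J\big(k,\tfrac{F_\delta}{F}f\big)=\Phi(k,f)+O(\nu)\quad(\nu\to0). \tag{8}$$

The first relation holds for all pairs, by the triangle inequality. The second holds uniformly on bounded subsets of $X\times X$.

**Theorem 7 (Below the threshold).**

*(a) Let $f_0\in\Omega^F$ and $0<\gamma<F\,m(f_0)$. There is a set of PSFs $k_0$, relatively open in $\Omega^1$ for the $L^2$ norm, for which every admissible sequence has spurious stationary points. This set contains smooth positive PSFs for which $f^\dagger=f_0$.*

*(b) In a relaxed model, let $\gamma>0$ be arbitrary and assume that $g_0$ is not constant. Then every admissible sequence has spurious stationary points.*

*Proof.* We use a linking argument (compare [13]) in which the algorithm supplies the deformation.

*Step 1: a loop.* In case (a), choose $\xi\ne0$ so that $w=\hat f_0(\xi)$ has modulus $m(f_0)$. By hypothesis there is $\rho$ with $\gamma/|w|<\rho<F$. Take $a>0$ with $2a\sqrt{1+|w|^2/\gamma}<1$. For $t\in\mathbb T$ set

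$$\bar k(x)=1+2a\cos(2\pi\xi\cdot x),\qquad f^t(x)=F\sum_{n\in\mathbb Z}(\rho/F)^{|n|}e^{2\pi in(\xi\cdot x+t)}.$$

The sum is a Poisson kernel, so $f^t\in\Omega^F$.

In case (b), choose $\xi\neq0$ with $\hat g_0(\xi)\ne0$. Put $a=\hat k_0(\xi)$ and $w=\hat f_0(\xi)$, take any $\rho>\gamma/|w|$, and set

$$\bar k=k_0,\qquad f^t=f_0+2\operatorname{Re}\big((\rho e^{2\pi it}-w)e_\xi\big).$$

In both cases $\widehat{f^t}(\xi)=\rho e^{2\pi it}$ winds once around $\zeta=-\gamma/\bar w$. Let $y_t$ be the minimizer in (7) for $z=\rho e^{2\pi it}$, and put

$$k^t=\bar k+2\operatorname{Re}\big((y_t-a)e_\xi\big).$$

This kernel is feasible: it has flux one, and in case (a) it is positive because $2|y_t|<1$.

Take $\bar g=\bar k*f_0$. Considering the frequencies $\pm\xi$, we obtain from (7)

$$\Phi(k,f)\ge2|a|^2\phi_w(\hat f(\xi))\qquad\text{for all }(k,f).$$

Equality holds at $(k^t,f^t)$, where all other frequencies contribute zero. Since $\rho\ne|\zeta|$, we can fix $b$ with

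$$\max_t\Phi(k^t,f^t)<b<2|a|^2(\gamma+|w|^2).$$

Write $\psi(f)=J(Kf,f)$ and $h_t=(F_\delta/F)f^t$. By (8), there is $\nu>0$ such that every $\nu$-close $J$ has these properties:

1. $\psi(h_t)\le b$ for all $t$.
2. $\psi(f)>b$ if $\hat f(\xi)=\zeta$.
3. $\psi(f)\ge\gamma|a|^2$ if $\hat f(\xi)$ lies on the ray $\{\lambda\zeta:\lambda\ge1\}$.

*Step 2: the algorithm preserves the winding number.* For $\lambda\in[0,1]$ and $f_\lambda=(1-\lambda)f+\lambda Tf$, convexity gives

$$\psi(f_\lambda)\le J(Kf,f_\lambda)\le\psi(f).$$

By Lemma 5, $t\mapsto T^nh_t$ is a continuous loop for each $n$. By property 1, the linear homotopy between consecutive loops stays in $\{\psi\le b\}$. By property 2, its $\xi$-th Fourier coefficient avoids $\zeta$.

Hence $t\mapsto\widehat{T^nh_t}(\xi)$ winds once around $\zeta$ for every $n$. It must therefore meet the ray in property 3.

*Step 3: a stationary point.* Consider the sets

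$$Z_n=\{t\in\mathbb T:V(T^nh_t)\ge\gamma|a|^2\}.$$

They are closed by Lemma 5. Since $V(f)\ge\psi(Tf)\ge V(Tf)$, they are nested, and they are nonempty by Step 2. By compactness some $t$ belongs to all of them. Lemma 5, applied to $h_t$, gives a stationary point with $J\ge\gamma|a|^2$.

*Step 4: conclusion.* Suppose $(F^2+\gamma)\|k_0-\bar k\|^2<\nu^2$. By (1), every admissible sequence is then eventually $\nu$-close to $\Phi$. This proves (b) and provides the open set in (a).

Let $G$ be a periodized Gaussian of flux one. In case (a), the open set contains $(1-\lambda)\bar k+\lambda G$ for small $\lambda>0$. This kernel is smooth and positive, and all its Fourier coefficients are positive, so $f^\dagger=f_0$. ∎

**Corollary 8.** *Fix $F,\gamma>0$. The following are equivalent:*

*(a) For all $k_0\in\Omega^1$, all $f_0\in\Omega^F$ and every admissible sequence, arbitrary stationary points of $J_j$ converge to $(k_0,f^\dagger)$.*

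*(b) $\gamma\ge F^2$.*

*Proof.* We have $m<F$ on $\Omega^F$, and Poisson kernels show that the supremum of $m$ is $F$. Apply Theorems 6 and 7(a) and Lemma 3. ∎

## 4. Examples

Theorem 7(a) uses specially chosen PSFs, and its stationary points may be saddles. We now show that the bound $F^2$ depends on neither feature. Throughout this section $0<\gamma<F^2$.

### 4.1 Construction

Let $G_\sigma$ be the centered periodized Gaussian of width $\sigma$ and flux one. The exact image is the narrow spot $f_0=FG_\sigma$, and $k_0\in\Omega^1$ is even and nonconstant.

As reference data we take those of a point source, $(\bar g,\bar k)=(Fk_0,k_0)$. Given $\nu>0$, every admissible sequence is eventually $\nu$-close to $\Phi$, provided $\sigma$ is small. By (7),

$$\Phi(k,f)\ge\sum_\xi\hat k_0(\xi)^2\phi_F(\hat f(\xi)). \tag{9}$$

The set $\Sigma=\{\xi:\hat k_0(\xi)\ne0\}$ generates a nontrivial subgroup of $\mathbb Z^d$. Choose a basis of this subgroup and a point $x_0$ whose scalar product with each basis vector is $1/2$. Then $e_\xi(x_0)=\pm1$ on $\Sigma$, and

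$$\Sigma^-=\{\xi\in\Sigma:e_\xi(x_0)=-1\}\neq\emptyset.$$

Define a kernel with a ghost copy and a displaced image:

$$k^\circ=\frac{\gamma k_0+F^2k_0(\cdot-x_0)}{\gamma+F^2}\in\Omega^1,\qquad f^\circ_\theta=\frac F2\big(G_\theta(\cdot-x_0)+G_\theta(\cdot+x_0)\big)\in\Omega^F.$$

Both are even, since their Fourier coefficients are real. For $\xi\in\Sigma$, the coefficient of $f_\theta^\circ$ tends to $z=Fe_\xi(x_0)$ as $\theta\to0$. The coefficient of $k^\circ$ is the minimizer in (7) for this $z$, with $w=F$ and $a=\hat k_0(\xi)$. Dominated convergence gives

$$\lim_{\theta\to0}\Phi(k^\circ,f^\circ_\theta)=L:=\phi_F(-F)\sum_{\xi\in\Sigma^-}\hat k_0(\xi)^2>0. \tag{10}$$

In each example we trap this pair behind a barrier higher than $L$.

### 4.2 Symmetric PSFs

**Theorem 9.** *Let $0<\gamma<F^2$, and let $k_0\in\Omega^1\cap H^1$ be even and nonconstant. If $f_0=FG_\sigma$ with $\sigma$ small, then every admissible sequence with exact data has spurious stationary points.*

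*Proof.* For even $f\in\Omega^F$ and $\xi\in\mathbb Z^d$, let

$$t_\xi=\frac1{2F}\int|e_\xi(x-x_0)-1|^2f(x)\,dx\in[0,2].$$

For $\xi\in\Sigma^-$ we have $\hat f(\xi)=F(t_\xi-1)$. By Minkowski's inequality, $\xi\mapsto\sqrt{t_\xi}$ is subadditive. It is also even.

Choose distinct $\xi_1,\dots,\xi_q\in\Sigma^-$ that generate the same group as $\Sigma^-$, and put $\ell=\ell(f)=\sum_it_{\xi_i}$. Expanding in a basis of this group shows that each $\xi\in\Sigma^-$ is a sum of $O(|\xi|)$ terms $\pm\xi_i$. Hence $t_\xi\le C|\xi|^2\ell$, with $C$ independent of $f$ and $\xi$.

The smooth function $t\mapsto\phi_F(F(t-1))$ has logarithmic derivative $(F^2-\gamma)/(F^2+\gamma)>0$ at $t=0$. So there are $c_1,c_2>0$ with

$$\phi_F(F(t-1))\ge\phi_F(-F)+c_1t-c_2t^2\qquad(0\le t\le2).$$

Keeping only the terms of (9) with $\xi\in\Sigma^-$, we obtain

$$\Phi(k,f)\ge L+\ell\Big(c_1\min_i\hat k_0(\xi_i)^2-c_2C\sum_\xi\hat k_0(\xi)^2|\xi|^2\min\{2,C|\xi|^2\ell\}\Big).$$

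Because $k_0\in H^1$, the last sum tends to zero with $\ell$. Thus there are $\ell_0,c_3>0$ such that $\Phi\ge L+c_3\ell$ whenever $\ell\le\ell_0$.

Minimize $J_j$ over even feasible pairs with $\ell(f)\le\ell_0$. A minimizer $(k,f)$ exists by the compactness argument of Section 2.1. By (10), and since $\ell(f_\theta^\circ)\to0$, we can fix $\theta$ with

$$\ell(f^\circ_\theta)<\ell_0,\qquad\Phi(k^\circ,f^\circ_\theta)<L+c_3\ell_0.$$

For small $\sigma$ and large $j$, (8) then shows that $\ell(f)<\ell_0$ and $J_j(k,f)\ge L/2$.

The data are even, so $Kf$ and $Uk$ are even by uniqueness. Hence $k=Kf$. If $f\ne Uk$, a short step from $f$ towards $Uk$ would decrease $J_j$ and keep $\ell<\ell_0$. So $f=Uk$, and $(k,f)$ is stationary on the whole feasible set. ∎

### 4.3 Local minimizers

**Theorem 10.** *Let $0<\gamma<F^2$. There is $a\in(0,1/4]$ such that, for*

$$k_0(x)=1+2a\cos(2\pi x_1)+\tfrac12\cos(4\pi x_1)$$

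*and $f_0=FG_\sigma$ with $\sigma$ small, every admissible sequence has spurious stationary points that are local minimizers in $L^2\times L^2$.*

*Proof.* Here $x_0=(1/2,0,\dots,0)$ and $L=2a^2\phi_F(-F)$. For $f\in\Omega_f$ write $z_n=\hat f(n,0,\dots,0)$. By (9),

$$\Phi(k,f)\ge2a^2\phi_F(z_1)+\tfrac18\phi_F(z_2).$$

Since $f\ge0$, the Cauchy–Schwarz inequality gives

$$(\operatorname{Im}z_1)^2\le F_\delta\int f\sin^2(2\pi x_1)=\tfrac12F_\delta(F_\delta-\operatorname{Re}z_2). \tag{11}$$

Fix $\phi'$ with $\phi_F(-F)<\phi'<\phi_F(-\gamma/F)$. By (11) and continuity, there is $\mu>0$ such that the conditions

$$\operatorname{Re}z_1=-\gamma/F,\qquad|F_\delta-F|\le\mu,\qquad|z_2-F|\le\mu$$

imply $\phi_F(z_1)\ge\phi'$. If the second condition holds and the third fails, then

$$\phi_F(z_2)\ge c_\mu:=\frac{\gamma\mu^2}{\gamma+(F+\mu)^2}.$$

Choose $a\in(0,1/4]$ with $2a^2\phi'\le c_\mu/8$. Whenever $|F_\delta-F|\le\mu$, we then have $\Phi\ge2a^2\phi'>L$ on all feasible pairs with $\operatorname{Re}z_1=-\gamma/F$.

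Minimize $J_j$ over feasible pairs with $\operatorname{Re}z_1\le-\gamma/F$. Fix $\theta$ so small that $f^\circ_\theta$ has $\operatorname{Re}z_1<-\gamma/F$ and $\Phi(k^\circ,f^\circ_\theta)<2a^2\phi'$. For small $\sigma$ and large $j$, comparison with $(k^\circ,s_jf^\circ_\theta)$ through (8) shows that a minimizer has $\operatorname{Re}z_1<-\gamma/F$. It is therefore a local minimizer on $\Omega_k\times\Omega_f$, and hence stationary.

Finally, $\phi_F(z_1)\ge\gamma$ on this half-plane. By (8), the value of the minimizer is at least $a^2\gamma$ for small $\sigma$ and large $j$. ∎

## 5. Conclusions & future work

Nonnegativity and flux conservation together confine each Fourier coefficient of the image to a disc of radius $F$. At a frequency $\xi$, the misfit left after eliminating the kernel peaks at a coefficient of modulus $\gamma/|\widehat{f^\dagger}(\xi)|$. If all these peaks with $\xi\ne0$ lie outside the disc, then at small noise there is a single stationary point, and alternating minimization finds it at a fixed linear rate. If one lies inside, suitable PSFs produce spurious stationary points.

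The results concern fixed $\gamma$ and vanishing noise. They do not say which $\gamma$ gives the best restoration at a given noise level. They also do not rule out good initializations below the threshold: by Proposition 2, stationary points of energy $O(\alpha^{\rm E})$ regularize for every $\gamma$.

Questions left open include:

- the critical case $\gamma=\gamma^\dagger$;
- the exact threshold when both the image and the PSF are prescribed;
- other boundary conditions and space-variant blur.
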